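# Causal Inference When Counterfactuals Depend on an Unknown Summary of All Subjects' Exposures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When subjects share a resource, each outcome can depend on every exposure, and the sample forms one connected group. Miles, Petersen and van der Laan showed that inference in such a group is as precise as it is without interference, provided the other subjects matter only through the proportion exposed. Later work permits other summaries of fixed dimension. Here we allow a summary that is unobserved, grows in complexity with the sample size $n$, and acts on outcomes discontinuously. Let $H$ be its entropy, and let $L$ be the expected description length of its realized level set under a code chosen by the analyst. We show that one calibration pass over the fitted outcome regression makes the usual doubly robust estimators asymptotically normal, with the no-interference variance, whenever $H(H+L)=o(n)$. The nuisance estimators need only consistency and the usual product rate. Without calibration, root-$n$ consistency can fail however slowly $H$ diverges. The threshold is sharp: for outcome and propensity errors $\delta$ and $\epsilon$, the worst-case minimax error has exact order $n^{-1/2}+\delta\epsilon+\sqrt{H/n}\,\min\{\delta,\sqrt{(H+L)/n}\}$.

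## 1. Introduction

Most methods of causal inference were built for subjects who do not affect one another (Cox, 1958). That premise is doubtful when the exposure draws on a common resource. Patients moved to nurse-led care, for instance, compete for the same nurses. Each outcome then depends on the whole exposure vector, and the data contain only one such vector.

Much of the literature restores replication through separate groups (Hudgens and Halloran, 2008) or a known sparse network (Aronow and Samii, 2017). Sävje et al. (2021) leave the structure unknown, but need most pairs of subjects to have no source of interference in common. Miles et al. (2019) studied a single, completely connected group in which interference acts through the proportion exposed. Their main result, Theorem 3, states that the targeted maximum likelihood estimator (TMLE) for i.i.d. data remains asymptotically normal for effects defined at the observed proportion. It assumes uniformly consistent nuisance estimators, a second-order remainder condition, and several empirical process conditions.

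Other global channels have since been treated. These include equilibrium prices (Munro et al., 2025), market cutoffs (Munro, 2025), and an observed Markov state (Hays and Raghavan, 2025). In each case the channel has a known form and fixed dimension, and smoothness or mixing drives the analysis. Bhattacharya and Sen (2024) obtain consistency under dense but weak interactions.

In this paper, the proportion exposed is replaced by an arbitrary function of all covariates and exposures, which we call the *state*. As an example, a clinic may have many overlapping care teams whose membership was not recorded, with outcomes depending on the workload of every team. We give an estimator with the same limit distribution as that of Miles et al. whenever $H(H+L)=o(n)$. Their model has $H\le\log(n+1)$ and $L=0$. The condition covers every known state of entropy $o(\sqrt n)$. It also covers an unknown state with $n+1$ values, if it is one of $\exp\{o(n/\log n)\}$ candidates. Lower bounds match our rates up to constants. To our knowledge, neither this threshold nor this rate has appeared before.

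The argument draws on several existing ideas. The benchmark error $\sqrt{H/n}$, which we improve, is familiar from adaptive data analysis (Russo and Zou, 2016). Our use of the entropy chain rule follows Marton (1986). Making residuals orthogonal to many candidate weights is the idea behind multicalibration and universal adaptability (Hébert-Johnson et al., 2018; Kim et al., 2022); see also van der Laan et al. (2024). We do this by defensive forecasting (Vovk, 2007), with a normal mixture as in de la Peña et al. (2004). The new step is to calibrate against propensity scores conditioned on *every possible level set* of the state. These scores can be computed without knowing which level set occurred, so the state never has to be estimated.

## 2. Specifying the Model & Target Parameters

### 2.1 The causal model and its complexity

We observe covariates $W_i$, exposures $A_i\in\{0,1\}$ and outcomes $Y_i\in[0,1]$ on $n\ge2$ subjects. Write $W^n$ and $A^n$ for the full vectors. We posit the structural equations

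$$
A_i=f_i^A(W^n,U_i^A),\qquad T=\tau(W^n,A^n),\qquad Y_i=f_i^Y(W^n,A_i,T,U_i^Y), \tag{1}
$$

where $W^n$ and the $2n$ disturbances are mutually independent. All functions may be unknown and may vary with $n$, and the law of $W^n$ is unrestricted. The model of Miles et al. is a submodel with $T=\bar A=n^{-1}\sum_iA_i$. Define

$$
g_i(a)=\Pr(A_i=a\mid W^n),\qquad Q_i(a)=\int f_i^Y(W^n,a,T,u)\,dP_{U_i^Y}(u).
$$

Thus $Q_i$ is the outcome regression at the realized state. The following holds throughout.

**Assumption 1.** For a known constant $c>0$, $g_i(a)\ge c$ for all $i$ and $a$.

Let $H$ be the conditional Shannon entropy of $T$ given $W^n$, in natural logarithms. Let $B_T=\{a^n:\tau(W^n,a^n)=T\}$ be the realized level set. Call a quantity *admissible* if it is a known function of $(W^n,A^n)$ that depends on $A^n$ only through $T$. Known functions of $W^n$ are always admissible.

The analyst expresses what is known about the state by an admissible probability distribution $\pi$ on the subsets of $\{0,1\}^n$. Its expected description length is

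$$
L=E\log\{1/\pi(B_T)\}\in[0,\infty].
$$

If $\tau$ is known, a point mass at $B_T$ gives $L=0$. If $\tau$ is one of $N$ candidates with at most $J$ values each, the uniform distribution on all their level sets gives $L\le\log(NJ)$. A list that omits the truth may give $L=\infty$, which Theorem 2 allows.

### 2.2 Interventions and causal estimands

An intervention is an admissible distribution $g^*$ on $\{0,1\}^n$, with marginals $g_i^*$. Draw $A^{*n}$ from $g^*$ by fresh randomization, and define

$$
Y_i^*=f_i^Y(W^n,A_i^*,T,U_i^Y),\qquad \psi=E\Big(n^{-1}\sum_iY_i^*\,\Big|\,W^n,A^n\Big).
$$

The state is held at its realized value. For $T=\bar A$, this is the data-adaptive parameter of Miles et al. The contrast between exposing everyone and exposing no one is their direct effect.

If an intervention uses $\bar A$, we can append $\bar A$ to the state. This raises $H$ by at most $\log(n+1)$. It does not raise $L$, once the sets charged by $\pi$ are intersected with the observed level set of $\bar A$.

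## 3. Nonparametric Identification

The formula of Miles et al. carries over directly.

**Theorem 1.** *Under (1),* $\psi=n^{-1}\sum_i\sum_a g_i^*(a)Q_i(a)$. *If* $\tau(W^n,A^{*n})=T$ *almost surely, then* $\psi$ *is also the conditional mean outcome when the entire exposure vector is reassigned by* $g^*$.

All proofs are in the Appendix.

The observed law determines $Q_i(a)$ whenever $\Pr(A_i=a\mid W^n,T)>0$. We do not assume this form of positivity. Instead we show that it can fail for only $O(H)$ subjects on average.

Fix $F\subseteq\{1,\dots,n\}$. For $i\in F$, let $A_{\prec i}$ consist of the exposures $A_{F^c}$ outside $F$ and the exposures of earlier members of $F$. Define

$$
p_i(a)=\Pr(A_i=a\mid W^n,T,A_{\prec i}),\qquad I=\{i\in F:\min_ap_i(a)<c/2\}.
$$

Let $\hat g_i$, $i\in F$, be distributions on $\{0,1\}$ computed from $(W^n,A_{F^c})$, with $\hat g_i(a)\ge c$. Let $\hat P$ be the law that fixes $A_{F^c}$ and draws the other exposures independently from the $\hat g_i$. For any $B\subseteq\{0,1\}^n$, put

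$$
\hat p_i^B(a)=\hat P(A_i=a\mid A^n\in B,\ A_{\prec i}),
$$

with the value $\hat g_i(a)$ if the conditioning event is empty. Write $\hat p_i$ for $\hat p_i^B$ evaluated at $B=B_T$.

**Lemma 1.**

(a) $E\sum_{i\in F}\{p_i(1)-g_i(1)\}^2\le H/2$, *and hence* $E|I|\le2H/c^2$.

(b) $E\big[\sum_{i\in F}\{p_i(1)-\hat p_i(1)\}^2\mid W^n,A_{F^c}\big]\le c^{-1}\sum_{i\in F}\{g_i(1)-\hat g_i(1)\}^2$.

Part (b) contains no $H$. Conditioning on the state inflates the propensity error by at most a constant factor, which is what preserves the product rate below.

## 4. Estimation & Inference

We cross-fit over two fixed folds (Zheng and van der Laan, 2011). For $i$ in fold $F$, let $\hat g_i$ and $\hat p_i^B$ be as in Section 3. Let $\hat Q_i(a)\in[0,1]$ be computed from $(W^n,A_{F^c},Y_{F^c})$. Define

$$
\|\hat Q-Q\|^2=\frac1n\sum_{i,a}\{\hat Q_i(a)-Q_i(a)\}^2,\qquad \|\hat g-g\|^2=\frac1n\sum_i\{\hat g_i(1)-g_i(1)\}^2.
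$$

Given $(W^n,A^n)$, the outcomes follow an ordinary fixed-design regression. A fixed-design error bound that is uniform over the possible outcome models therefore remains valid under (1).

With $w_i(a)=g_i^*(a)/\hat g_i(a)$, the augmented inverse probability weighted estimator based on predictions $m_i(a)$ is

$$
\hat\psi(m)=\frac1n\sum_i\Big[\sum_ag_i^*(a)m_i(a)+w_i(A_i)\{Y_i-m_i(A_i)\}\Big].
$$

The usual estimator is $\hat\psi(\hat Q)$. We keep its weights and recalibrate its predictions. If $B$ were the true level set, conditioning the weights on it would change them by

$$
u_i^B(a)=w_i(a)-\frac{g_i^*(a)}{\max\{\hat p_i^B(a),c/2\}}.
$$

We make the residuals nearly orthogonal to all the $u^B$ at once, so that this change has little effect.

Work within one fold, and relabel its members $1,\dots,k$ in order. Put $e_j=Y_j-m_j(A_j)$ and $\hat e_j=Y_j-\hat Q_j(A_j)$. For an array $z_j(a)$, let

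$$
\Gamma_i(z)=\Big(1+\frac V4\Big)^{-1/2}\exp\Big(\frac{X^2}{2+V/2}\Big),\qquad X=\sum_{j\le i}z_j(A_j)e_j,\quad V=\sum_{j\le i}z_j(A_j)^2,
$$

and define

$$
M_i=\frac13\Big[\exp\Big\{2\sum_{j\le i}(e_j^2-\hat e_j^2)\Big\}+\Gamma_i(w/\sqrt n)+\sum_B\pi(B)\Gamma_i(u^B)\Big]. \tag{2}
$$

Let $M_i(a,x,y)$ be the value $M_i$ would take if $A_i=a$, $m_i(a)=x$ and $Y_i=y$, with $w$, $u^B$ and $\pi$ held fixed. For $i=1,\dots,k$ and both values of $a$, the *calibrated prediction* is

$$
m_i(a)=\min\{x\in[0,1]:M_i(a,x,1)\le M_i(a,x,0)\}, \tag{3}
$$

or $1$ if the set is empty. The rule needs no knowledge of $H$, $L$ or the nuisance errors.

**Lemma 2.** *For every realization of the data, the calibrated predictions satisfy*

$$
\sum_Fe_i^2\le\sum_F\hat e_i^2+1,\qquad \Big|\sum_Fw_i(A_i)e_i\Big|\le C\sqrt n,
$$

$$
\Big\{\sum_Fu_i^B(A_i)e_i\Big\}^2\le C\Big\{1+\sum_Fu_i^B(A_i)^2\Big\}\log\frac n{\pi(B)}\quad\text{for all }B.
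$$

Here and below, $C$ depends only on $c$. The influence curve for the conditional mean in the absence of interference is

$$
D_i=\frac{g_i^*(A_i)}{g_i(A_i)}\{Y_i-Q_i(A_i)\},\qquad \bar D=\frac1n\sum_iD_i.
$$

**Theorem 2.** *Let* $\delta\ge n^{-1/2}$, $\epsilon\ge0$ *and* $\Omega=\{\|\hat Q-Q\|\le\delta,\ \|\hat g-g\|\le\epsilon\}$. *For the calibrated predictions,*

$$
E\big[|\hat\psi(m)-\psi-\bar D|\,1_\Omega\big]\le C\Big[\delta\epsilon+\frac\delta{\sqrt n}+\frac{H+\log n}n+\sqrt{\frac Hn}\min\Big\{\delta,\sqrt{\frac Ln}\Big\}\Big]. \tag{4}
$$

*For the uncalibrated predictions,*

$$
E\big[|\hat\psi(\hat Q)-\psi-\bar D|\,1_\Omega\big]\le C\Big[\delta\epsilon+\frac\delta{\sqrt n}+\delta\sqrt{\frac Hn}\Big]. \tag{5}
$$

A TMLE results from fitting an intercept fluctuation to $m$ by weighted least squares:

$$
\hat\psi^{*}=\frac1n\sum_{i,a}g_i^*(a)\{m_i(a)+\hat\eta\},\qquad \hat\eta=\frac{\sum_iw_i(A_i)e_i}{\sum_iw_i(A_i)},
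$$

with $0/0=0$. Put $\sigma_n^2=n^{-1}\sum_i\operatorname{Var}(D_i\mid W^n,A^n)$ and $\hat\sigma_n^2=n^{-1}\sum_iw_i(A_i)^2\hat e_i^2$. Our main result follows.

**Theorem 3.** *Suppose* $\|\hat Q-Q\|=O_p(\delta_n)$ *and* $\|\hat g-g\|=O_p(\epsilon_n)$, *where* $\delta_n$, $\epsilon_n$ *and* $\sqrt n\,\delta_n\epsilon_n$ *tend to zero. Suppose also that* $1/\sigma_n=O_p(1)$ *and*

$$
H(H+L)=o(n). \tag{6}
$$

*Then both* $\hat\psi=\hat\psi(m)$ *and* $\hat\psi=\hat\psi^*$ *satisfy*

$$
\hat\psi-\psi=\bar D+o_p(n^{-1/2}),\qquad \sqrt n\,(\hat\psi-\psi)/\hat\sigma_n\Rightarrow N(0,1).
$$

In a trial with known assignment probabilities, $\hat Q$ may thus converge arbitrarily slowly. There is also protection against a wrong $\pi$: by (4), the conclusion holds for any $L$ if $H\delta_n^2\to0$ and $H=o(\sqrt n)$.

For $T=\bar A$, condition (6) is automatic. Theorem 3 then gives the conclusion of Miles et al. for our estimator, without uniform consistency, equicontinuity or metric entropy conditions. We do assume overlap in both arms, and we bound the second-order remainder by a product of norms. Their variance uses $\Pr(A_i=a\mid W^n,\bar A)$ in place of $g_i(a)$. By Lemma 1(a) and Jensen's inequality, these differ by $O(\log n/n)$ in average mean square. The two variances therefore agree asymptotically under their positivity condition.

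## 5. Optimality

We adopt the structure-agnostic framework of Balakrishnan et al. (2023), in which the preliminary fits are given and only their errors are restricted. Fix distinct covariate values, binary outcomes, $c=1/4$, $g_i^*(1)=1$ and $\hat Q\equiv\hat g\equiv1/2$. Take

$$
n^{-1/2}\le\delta\le1/4,\qquad 0\le\epsilon\le1/4,\qquad 0\le h\le n,\qquad 0\le\ell\le\infty.
$$

Let $\mathcal P(\pi)$ contain the models (1) for which $\pi$ is admissible, $H\le h$, $L\le\ell$, and $\Omega$ holds almost surely. Define

$$
t=\sqrt{\frac hn}\min\Big\{\delta,\sqrt{\frac{h+\ell}n}\Big\},\qquad r=n^{-1/2}+\delta\epsilon+t.
$$

**Theorem 4.** *There are universal constants* $C,c_0>0$ *such that the following hold.*

(a) *For every* $\pi$, *some estimator has* $\sup_{\mathcal P(\pi)}E|\hat\psi-\psi|\le Cr$.

(b) *For some* $\pi$, *every estimator has* $\sup_{\mathcal P(\pi)}\Pr(|\hat\psi-\psi|\ge c_0r)\ge1/8$.

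(c) *Let the parameters vary with* $n$, *with* $\delta,\epsilon\to0$. *Every sequence* $\pi_n$ *admits an estimator satisfying* $\hat\psi-\psi=\bar D+o_p(n^{-1/2})$ *uniformly over* $\mathcal P(\pi_n)$ *if and only if*

$$
\sqrt n\,\delta\epsilon\to0\qquad\text{and}\qquad h\min\{n\delta^2,\ h+\ell\}=o(n).
$$

The first two terms of $r$ are the no-interference rate, established for the population average effect by Jin and Syrgkanis (2025). The term $t$ is the cost of interference.

Part (c) shows that (6) cannot be weakened. Suppose $h\to\infty$ and $h(h+\ell)\ne o(n)$, and take $\delta=h^{-1/2}$ and $\epsilon=0$. The nuisance conditions of Theorem 3 hold, yet for some $\pi_n$ no estimator has its expansion uniformly.

## 6. Examples

*Unrecorded care teams.* Suppose $T$ lists the numbers exposed in $K$ unknown, possibly overlapping regions of covariate space. Let the regions come from a known class of VC dimension $d\ge1$. Sauer's lemma allows at most $(n+1)^d$ memberships for each region. Hence $H\le K\log(n+1)$ and $L\le K(d+1)\log(n+1)$. Theorem 3 applies if $K^2d\log^2n=o(n)$, however the outcomes depend on the $K$ counts.

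*Many real-valued aggregates.* Let $T\in[0,1]^K$ have a known form, and let $g^*$ depend only on $W^n$. Suppose each outcome law is Lipschitz in the state, from the supremum norm to total variation, with constant $n^b$ for some fixed $b\ge0$. Round the state to a grid of mesh $n^{-b-2}$. This changes the data law by at most $1/n$ in total variation, and changes $\psi$, $\sigma_n^2$ and each $Q_i(a)$ by $O(n^{-2})$. The rounded model has $H=O(K\log n)$ and $L=0$, so the conclusion of Theorem 3 holds for $K=o(\sqrt n/\log n)$.

*Failure without calibration.* In the setting of Section 5, take $g_i\equiv1/2$ and $K$ known groups of odd size $b=n/K$. Let $S_j$ be the sum of $2A_i-1$ over group $j$, let $Z_j=\operatorname{sign}(S_j)$, and let $T=(Z_1Z_j)_{j\le K}$. Reversing all exposures preserves $T$. Thus $\hat g$ equals the exact conditional propensity $\Pr(A_i=1\mid W^n,T)=1/2$.

Set $Q_i(0)=1/2$, and $Q_i(1)=1/2+\delta Z_1Z_j$ in group $j$. Then

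$$
\hat\psi(\hat Q)-\psi-\bar D=\frac1n\sum_i(2A_i-1)\{Q_i(1)-\tfrac12\}=\frac{\delta Z_1}n\sum_j|S_j|.
$$

By (11) below, the last sum has mean at least $\sqrt{nK/3}$, and its variance is at most $n$. Let $K\to\infty$ arbitrarily slowly and $\delta=K^{-1/4}$. The usual estimator is then not root-$n$ consistent, although $\hat Q$ is uniformly consistent. The usual TMLE is here the mean among the exposed. It differs from $\hat\psi(\hat Q)$ by $O_p(n^{-1/2})$ and fails too. Theorem 3 applies to the same example for all $K\to\infty$ with $K=o(\sqrt n)$.

## 7. Discussion

Inference in one connected group does not require knowing which summary of the exposures carries the interference. It suffices that the summary have moderate entropy and a moderately short description, and Theorem 4 gives the exact worst-case trade-off between the two.

The results have limitations. Exposures must be independent given the covariates. The state may not depend on outcome disturbances, so our model does not contain the market and Markov models cited in Section 1. As in Miles et al., the estimand holds the state fixed and does not describe the effect of changing it. The lower bound concerns the hardest $\pi$, and particular states may permit faster rates.

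Finally, computation can be expensive. For known counts in disjoint groups, (2) has three terms and the $\hat p_i^B$ follow from Poisson-binomial recursions. For large candidate families, evaluating (2) may take exponential time. Whether the same threshold is attainable in polynomial time remains open.

## Appendix. Proofs

### Proof of Theorem 1

Given $(W^n,A^n)$, the state is fixed, and $A_i^*\sim g_i^*$ is independent of $U_i^Y$. Integrating over both gives the formula. If the reassignment preserves the state, (1) returns the outcome $Y_i^*$ under it. ∎

### Proof of Lemma 1

Condition on $(W^n,A_{F^c})$, and let $P$ be the resulting true law of $A^n$. The laws $P$ and $\hat P$ have the same support, and

$$
\prod_Fp_i(A_i)=\frac{\prod_Fg_i(A_i)}{P(B_T)},\qquad \prod_F\hat p_i(A_i)=\frac{\prod_F\hat g_i(A_i)}{\hat P(B_T)}.
$$

The distribution $p_i$ is the law of $A_i$ given variables that determine $p_i$, $\hat p_i$ and $g_i$. Taking expected logarithms therefore gives

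$$
E\sum_F\mathrm{KL}(p_i\|g_i)=\sum_BP(B)\log\frac1{P(B)},
$$

$$
E\sum_F\mathrm{KL}(p_i\|\hat p_i)=\sum_F\mathrm{KL}(g_i\|\hat g_i)-\sum_BP(B)\log\frac{P(B)}{\hat P(B)}\le\sum_F\mathrm{KL}(g_i\|\hat g_i),
$$

where $B$ ranges over the level sets of $\tau(W^n,\cdot)$. The first right-hand side averages to the entropy of $T$ given $(W^n,A_{F^c})$, which is at most $H$.

For Bernoulli laws with means $x$ and $y$,

$$
2(x-y)^2\le\mathrm{KL}\le\frac{(x-y)^2}{y(1-y)}.
$$

This gives both squared-error bounds, since $\hat g_i(0)\hat g_i(1)\ge c/2$. Finally, $|p_i(1)-g_i(1)|>c/2$ on $I$, which bounds $E|I|$. ∎

### Proof of Lemma 2

This is the argument of Levin and Takemura, as presented in Lemmas 1 and 2 of Vovk (2007). For numbers $s_j$, put $\mathcal E_i(s)=\exp\sum_{j\le i}(s_je_j-s_j^2/8)$. The first term in the brackets of (2) is $\mathcal E_i(s)$ with $s_j=4\{\hat Q_j(A_j)-m_j(A_j)\}$. Also, $\Gamma_i(z)$ is the average of $\mathcal E_i(s)$ with $s_j=\lambda z_j(A_j)$ over $\lambda\sim N(0,1)$. Hence $M_i$ is a probability mixture of such exponentials, and $M_0=1$.

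Hoeffding's lemma gives $xe^{s(1-x)}+(1-x)e^{-sx}\le e^{s^2/8}$ for all real $s$. Therefore

$$
xM_i(a,x,1)+(1-x)M_i(a,x,0)\le M_{i-1}\qquad(0\le x\le1). \tag{7}
$$

The function $M_i(a,x,y)$ is continuous in $x$. At $x=m_i(a)$ there are three cases.

- If $x=0$, then $M_i(a,0,1)\le M_i(a,0,0)\le M_{i-1}$ by (3) and (7).
- If the set in (3) is empty, then $M_i(a,1,0)<M_i(a,1,1)\le M_{i-1}$.
- Otherwise continuity gives $M_i(a,x,0)=M_i(a,x,1)$, and (7) bounds both by $M_{i-1}$.

Convexity in $y$ now gives $M_i\le M_{i-1}$ for every $Y_i\in[0,1]$. So each term in the brackets of (2) is at most $3$, and the first claim follows.

The inequality $\Gamma_k(z)\le3/q$ implies

$$
X^2\le(2+V/2)\{\log(3/q)+\tfrac12\log(1+V/4)\}.
$$

For $z=w/\sqrt n$, take $q=1$ and note that $V\le c^{-2}$. For $z=u^B$, take $q=\pi(B)$ and note that $V\le4n/c^2$. ∎

### Proof of Theorem 2

It suffices to treat one fold $F=\{1,\dots,k\}$. Let $m$ denote either the calibrated predictions or $\hat Q$. Define the filtration

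$$
\mathcal F_i=\sigma\big(W^n,T,A_{F^c},U^Y_{F^c},(A_j,U_j^Y)_{j\le i}\big).
$$

The objects $Q$, $\pi$, $g^*$, $B_T$, and the preliminary fits on $F$, are $\mathcal F_0$-measurable. Every $\hat p_i^B$, and hence $m_i(a)$, is $\mathcal F_{i-1}$-measurable. Put $\xi_i=Y_i-Q_i(A_i)$. Independence of the disturbances gives

$$
\Pr(A_i=a\mid\mathcal F_{i-1})=p_i(a),\qquad E(\xi_i\mid\mathcal F_{i-1},A_i)=0.
$$

Let $\Omega_F$ be defined like $\Omega$, with both sums restricted to $F$ and still divided by $n$. Then $\Omega\subseteq\Omega_F\in\mathcal F_0$. Write $E'(\cdot)=E(\cdot\,1_{\Omega_F})$, and set

$$
v_i=Q_i-m_i,\qquad \tilde w_i=\frac{g_i^*}{\max(\hat p_i,c/2)},\qquad u_i=w_i-\tilde w_i,\qquad d_i=\tilde w_i-\frac{g_i^*}{g_i}.
$$

Note that $u_i=u_i^{B_T}$.

*Step 1: prediction error.* In both cases $\sum e_i^2\le\sum\hat e_i^2+1$. Expand both residuals around $\xi_i$. The cross terms have mean zero, so

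$$
E'\sum_{i,a}p_i(a)v_i(a)^2=E'\sum_iv_i(A_i)^2\le n\delta^2+1\le2n\delta^2. \tag{8}
$$

*Step 2: weight error.* The propensity condition in $\Omega_F$ is determined by $(W^n,A_{F^c})$. Lemma 1(b) therefore gives

$$
E'\sum_i\{p_i(1)-\hat p_i(1)\}^2\le n\epsilon^2/c. \tag{9}
$$

Since $g_i,\hat g_i\ge c$, we have $|u_i|\le2c^{-2}|\hat p_i-\hat g_i|$ and $|d_i|\le2c^{-2}|\hat p_i-g_i|$. By (9), Lemma 1(a) and the triangle inequality,

$$
E'\sum_i\{u_i(A_i)^2+d_i(A_i)^2\}\le C(H+n\epsilon^2). \tag{10}
$$

*Step 3: decomposition.* Because $e_i=\xi_i+v_i(A_i)$, the fold contributes $R_1+R_2+R_3+R_4$ to $n\{\hat\psi(m)-\psi-\bar D\}$, where

$$
\begin{aligned}
R_1&=\sum_id_i(A_i)\xi_i,\\
R_2&=\sum_i\Big\{\tilde w_i(A_i)v_i(A_i)-\sum_ap_i(a)\tilde w_i(a)v_i(a)\Big\},\\
R_3&=\sum_{i,a}\{p_i(a)\tilde w_i(a)-g_i^*(a)\}v_i(a),\\
R_4&=\sum_iu_i(A_i)e_i.
\end{aligned}
$$

The first two are sums of martingale differences, and $\tilde w_i\le2/c$. By (8) and (10),

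$$
E'|R_1|\le C\sqrt{H+n\epsilon^2},\qquad E'|R_2|\le C\sqrt n\,\delta.
$$

*Step 4: the term $R_3$.* For $i\notin I$ we have $p_i(a)\ge c/2$. Thus

$$
|p_i(a)\tilde w_i(a)-g_i^*(a)|\le(2/c)|p_i(1)-\hat p_i(1)|,\qquad v_i(a)^2\le(2/c)p_i(a)v_i(a)^2.
$$

By Cauchy–Schwarz, (8) and (9), these subjects contribute at most $Cn\delta\epsilon$ to $E'|R_3|$.

The remaining subjects contribute at most $CE'\sum_{i\in I}\sum_a|v_i(a)|$. This is at most $CH$ by Lemma 1(a). When $m=\hat Q$, we have $\sum_{i,a}v_i(a)^2\le n\delta^2$ on $\Omega_F$, so Cauchy–Schwarz also bounds it by $C\delta\sqrt{nH}$.

*Step 5: the term $R_4$.* Write $R_4=\sum u_i(A_i)\xi_i+\sum u_i(A_i)v_i(A_i)$. The first sum is a martingale, and the second is bounded by Cauchy–Schwarz. Since $\sqrt n\,\delta\ge1$, (8) and (10) give

$$
E'|R_4|\le C\sqrt{H+n\epsilon^2}\,\sqrt n\,\delta.
$$

Together with Steps 3 and 4, this proves (5).

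For calibrated predictions, Lemma 2 holds simultaneously for all $B$, so it applies to the random set $B_T$. Cauchy–Schwarz and (10) then give

$$
E'|R_4|\le C\sqrt{1+H+n\epsilon^2}\,\sqrt{L+\log n}.
$$

Taking the smaller of the two bounds,

$$
E'|R_4|\le C\big[\sqrt n\,\delta+n\delta\epsilon+\sqrt H\min\{\sqrt n\,\delta,\sqrt L\}+\sqrt{H\log n}\big].
$$

Finally use $\sqrt{H\log n}\le H+\log n$ and $\sqrt{H+n\epsilon^2}\le1+H+n\delta\epsilon$. Adding the four terms and dividing by $n$ proves (4). ∎

### Proof of Theorem 3

We may assume $\delta_n\ge n^{-1/2}$. Apply (4) with $(\delta,\epsilon)=(b\delta_n,b\epsilon_n)$. For fixed $b$, the bound is $o(n^{-1/2})$ by (6). Moreover, $\limsup_n\Pr(\Omega^c)\to0$ as $b\to\infty$. This proves the expansion for $\hat\psi(m)$.

Let $\bar w=n^{-1}\sum_iw_i(A_i)$. Within each fold, the terms $w_i(A_i)-\sum_ap_i(a)w_i(a)$ are bounded martingale differences. Also $|\sum_ap_i(a)w_i(a)-1|\le|p_i(1)-\hat g_i(1)|/c$. Lemma 1(a) gives

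$$
\bar w-1=O_p\big(n^{-1/2}+\epsilon_n+\sqrt{H/n}\big)=o_p(1).
$$

By Lemma 2, $\hat\psi^*-\hat\psi(m)=(\bar w^{-1}-1)\,n^{-1}\sum_iw_i(A_i)e_i=o_p(n^{-1/2})$.

Given $(W^n,A^n)$, the $D_i$ are independent, centered and bounded by $1/c$. By the Berry–Esseen theorem, the conditional distribution function of $\sqrt n\,\bar D/\sigma_n$ is uniformly within $\min\{1,C/(\sqrt n\sigma_n)\}$ of the standard normal one. The expectation of this bound tends to zero.

Conditional independence also gives $n^{-1}\sum D_i^2-\sigma_n^2=O_p(n^{-1/2})$. By the triangle inequality,

$$
\Big|\hat\sigma_n-\Big(n^{-1}\sum D_i^2\Big)^{1/2}\Big|\le C(\|\hat Q-Q\|+\|\hat g-g\|).
$$

Hence $\hat\sigma_n/\sigma_n\to1$ in probability, and Slutsky's theorem completes the proof. ∎

### Proof of Theorem 4

Use $\hat\psi(m)$ if $h+\ell\le n\delta^2$, and $\hat\psi(\hat Q)$ otherwise. Theorem 2 bounds the expected absolute remainder by $C(\delta\epsilon+t+\delta/\sqrt n+\log n/n)$. Since $E|\bar D|\le4/\sqrt n$, this proves (a) and the sufficiency in (c).

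For the lower bounds, set $Q_i(0)=1/2$ throughout, and $g_i\equiv1/2$ unless stated otherwise. Let $P_0$ be the data law when $Q_i\equiv g_i\equiv1/2$. It can be paired with any state map, and it has $\psi=1/2$.

Call a finite mixture $\bar P$ of models in $\mathcal P(\pi)$ a *$\Delta$-alternative* if there is an event $G$, possibly involving the mixing variable, such that

- $|\psi-1/2|\ge2\Delta$ on $G$, and
- $\bar P(G\cap\mathcal A)\ge P_0(\mathcal A)-3/4$ for every event $\mathcal A$ determined by the data.

Taking $\mathcal A=\{|\hat\psi-1/2|<\Delta\}$ shows that every estimator satisfies

$$
P_0(|\hat\psi-\psi|\ge\Delta)+\bar P(G,\ |\hat\psi-\psi|\ge\Delta)\ge1/4. \tag{$*$}
$$

Define the statistic $\bar D^0=(2/n)\sum_iA_i(Y_i-1/2)$, which equals $\bar D$ under $P_0$. In Cases 2–4 we will also verify that

$$
E_{\bar P}\{(\bar D-\bar D^0)^21_G\}\le C(\delta+\epsilon)^2/n. \tag{$**$}
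$$

*Case 1: the term $n^{-1/2}$.* Take a constant known state and $Q_i(1)=1/2+n^{-1/2}/4$. The divergence from $P_0$ is at most $1/4$. By Pinsker's inequality, this is a $\Delta$-alternative with $\Delta=n^{-1/2}/8$.

*Case 2: the term $\delta\epsilon$, when $\epsilon\ge4/\sqrt n$.* Take a constant known state. For independent uniform signs $Z_i$, set

$$
g_i(1)=\tfrac12+\epsilon Z_i,\qquad Q_i(1)=\tfrac12+\frac{\delta Z_i}{4g_i(1)}.
$$

Each such model satisfies the error constraints. Averaging over $Z_i$ makes $(A_i,Y_i)$ uniform on $\{0,1\}^2$, so the mixed data law is $P_0$.

We have $E\{Z_i/g_i(1)\}=-\epsilon/(1/4-\epsilon^2)\le-4\epsilon$. Thus $E\psi\le1/2-\delta\epsilon$, while $\operatorname{Var}\psi\le\delta^2/n$. By Chebyshev's inequality, $G=\{\psi\le1/2-\delta\epsilon/2\}$ has probability at least $3/4$. So we may take $\Delta=\delta\epsilon/4$.

Under the mixture, the variables $D_i-2A_i(Y_i-1/2)$ are independent, centered and bounded by $8\epsilon+2\delta$. This gives $(**)$.

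*Case 3: the term $t$, when $h\ge32$ and $\ell\le h$.* Let $k=\lfloor h\rfloor$, and take the known state $T=(1\{A_i\ne A_1\})_{i\le k}$. Then $H\le h$ and $L=0$. Put $\eta=\min\{1/2,\delta\sqrt{n/k}\}$. Set $Q_i(1)=1/2+\eta T_i$ for $i\le k$, and $Q_i(1)=1/2$ otherwise, so that $\|\hat Q-Q\|\le\delta$.

Let $G$ be the event that $A_1=1$ and at least half of $A_2,\dots,A_k$ are zero. It has probability at least $1/4$. On $G$, every exposed subject has $Q_i(1)=1/2$. The data law therefore agrees with $P_0$ on $G$, and $\bar D=\bar D^0$ there. Also $\psi-1/2\ge\eta(k-1)/(2n)$ on $G$. This gives $(**)$ and a $\Delta$-alternative with

$$
\Delta=\frac{\eta(k-1)}{4n}\gtrsim\min\{h/n,\ \delta\sqrt{h/n}\}\gtrsim t.
$$

*Case 4: the term $t$, when $h\ge32$ and $\ell>h$.* Replace $\ell$ by $\min(\ell,n)$, which leaves $t$ unchanged. Let $K=\lfloor h/2\rfloor$ and $b=\lfloor n/(2K)\rfloor\ge n/(4K)$. A *layout* $\omega$ is a choice of $K$ ordered pairs of groups, with all $2K$ groups disjoint and of size $b$.

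Let $S_j$ be the number exposed in the first group of pair $j$ minus the number exposed in the second. The state is $T_j=\operatorname{sign}(S_j)$, $j\le K$, with $\operatorname{sign}(0)=1$. Thus $H\le h$. Let $Z_i$ equal $T_j$ in the first group of pair $j$, $-T_j$ in the second, and $0$ outside all groups. Then

$$
\sum_iZ_i=0,\qquad X:=\sum_iA_iZ_i=\sum_j|S_j|.
$$

A sum $R$ of $q$ independent uniform signs has $ER^4\le3q^2$. Hölder's inequality gives

$$
E|R|\ge(ER^2)^{3/2}/(ER^4)^{1/2}\ge\sqrt{q/3}. \tag{11}
$$

Each $2S_j$ is such a sum with $q=2b$. Hence $\rho=2EX/n$ satisfies $\sqrt{K/(6n)}\le\rho\le1$. Set

$$
\gamma=\min\{\delta/2,\ \sqrt{\ell/n}/8\}\le1/8,\qquad Q_i(1)=\tfrac12+\gamma(Z_i-\rho),
$$

and call the resulting data law $P_\omega$. We have $|Q_i(1)-1/2|\le\delta$. Also $\psi=1/2-\gamma\rho$ exactly, and $\gamma\rho\gtrsim t$.

Let $S=\sum_iA_i$. Both $X$ and $\rho S$ have mean $\rho n/2$ and variance at most $n/4$, so $E(X-\rho S)^2\le n$. Since $\bar D-\bar D^0=-2\gamma(X-\rho S)/n$, $(**)$ holds for every layout.

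First let $P_\infty$ be the uniform mixture over all layouts. Condition on $A^n$. Under both $P_\infty$ and $P_0$, the unexposed outcomes are independent fair coins, independent of the exposed outcomes. Under both, the exposed outcomes are exchangeable. The conditional total variation distance therefore equals that between the two laws of $\sum_iA_iY_i$. By convexity, it is at most the average over $\omega$ of the distance between the law of this sum given $(A^n,\omega)$ and $\mathrm{Bin}(S,1/2)$.

We use the following bound of Ehm (1991). A sum of $S$ independent Bernoulli variables, with means $q_i$ and average mean $\bar q\in(0,1)$, is within total variation distance

$$
\frac{\sum_i(q_i-\bar q)^2}{(S+1)\,\bar q(1-\bar q)}
$$

of $\mathrm{Bin}(S,\bar q)$. Here $\bar q=1/2+\gamma(X-\rho S)/S\in[1/4,3/4]$ and $\sum(q_i-\bar q)^2\le\gamma^2S$. The bound is thus at most $16\gamma^2/3\le1/12$.

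By Pinsker's inequality, $\mathrm{Bin}(S,\bar q)$ is within $\sqrt{2/S}\,\gamma|X-\rho S|$ of $\mathrm{Bin}(S,1/2)$. Restricted to $\{S\ge n/4\}$, this has expectation at most $\sqrt8\,\gamma$. Also $\Pr(S<n/4)\le4/n\le1/8$. Therefore

$$
\mathrm{TV}(P_\infty,P_0)\le\tfrac1{12}+\tfrac{\sqrt8}8+\tfrac18<0.57.
$$

We now thin the mixture by soft covering, an idea due to Wyner (1975). For each layout,

$$
E_{P_0}\Big(\frac{dP_\omega}{dP_0}\Big)^2=E\prod_{i:A_i=1}\big[1+4\{Q_i(1)-\tfrac12\}^2\big]\le e^{16n\gamma^2}\le e^{\ell/4}.
$$

Draw $N=\lfloor e^{\ell/2}\rfloor$ independent uniform layouts, and let $\bar P$ be the average of their laws. By Cauchy–Schwarz,

$$
E\,\mathrm{TV}(\bar P,P_\infty)\le\tfrac12\big(e^{\ell/4}/N\big)^{1/2}\le e^{-\ell/8}\le e^{-4}.
$$

Some choice of layouts therefore has $\mathrm{TV}(\bar P,P_0)<3/4$. Fix it, and let $\pi$ be uniform on the level sets of the corresponding states. There are at most $N2^K\le e^\ell$ of them, so $L\le\ell$. With $G$ the whole space, $\bar P$ is a $\Delta$-alternative with $\Delta=\gamma\rho/2\gtrsim t$.

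*Conclusion.* If $\epsilon<4/\sqrt n$, then $\delta\epsilon\le4\delta/\sqrt n$. If $h<32$, then $t\le6\delta/\sqrt n$. In either event the term is covered by Case 1. Applying $(*)$ to the largest of the available alternatives proves (b).

Suppose the condition in (c) fails, so that $\sqrt n(\delta\epsilon+t)\not\to0$. Since $\delta\to0$, the two exceptional terms just mentioned are $o(n^{-1/2})$. Along a subsequence, one of Cases 2–4 then supplies $\pi_n$ and a $\Delta_n$-alternative with $\sqrt n\Delta_n$ bounded away from zero. If $\hat\psi$ had the uniform expansion, $(**)$ would show that the estimator $\hat\psi-\bar D^0$ has error $o_p(n^{-1/2})$, both under $P_0$ and on $G$ under $\bar P$. This contradicts $(*)$. ∎
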